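# A Spectral Gap Reduces RL Tuning of Self-Correcting Language Models to Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimum of KL-regularized reinforcement learning (RL) is an energy-based model (EBM), and recent analyses of tuned language models start from this closed form. Whether training can reach it is a separate question. That question is hardest when the base model produces good responses with exponentially small probability.

We study models that repeatedly revise their response. Suppose that the base revision kernel satisfies detailed balance, and that the optimal kernel keeps a spectral gap while the reward is turned on. We prove that RL then reduces to polynomially many supervised learning problems on the model's own rollouts. The policy class only has to approximate the optimal kernels on average under their stationary laws. The base model has to cover single revisions, but it need not cover the target distribution. No value function, reset or demonstration is used. For log-linear policies, training takes polynomial time.

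Three lower bounds complete the result. Without detailed balance the cost can be exponential, even if every optimal kernel mixes rapidly. The cost must grow polynomially with the inverse gap. Finally, reward-guided search with the base model can need exponentially many samples on instances where training needs polynomially many.

## 1 Introduction

Language models are commonly tuned to maximize a reward under a KL penalty, and the maximizer is an exponential tilt of the base model (Rafailov et al., 2023). Tan and Hong (2025) use this EBM to study self-correction. They derive detailed balance for the tuned model from a symmetry of the base model, and they bound its convergence by a spectral gap. That analysis describes a model that has already reached the optimum. Their account of training, given for reasoning models, is an exact gradient flow over all distributions. It leaves open when a restricted model, trained on finitely many samples, gets there.

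The usual answer is coverage: RL succeeds if the base model already generates good responses with noticeable probability. In the worst case this requirement is unavoidable (Foster et al., 2025). Guarantees of this kind cannot explain how RL finds responses that repeated sampling would never produce.

In this paper, we show that detailed balance and a spectral gap can take the place of coverage of the target. If the gap stays open while the reward is turned on, then polynomially many rounds of supervised fitting recover the optimal kernel and its stationary law, on prompts not seen in training (Theorem 4.5). The stationary law may be exponentially far from the base model. To our knowledge, this is the first guarantee of this kind that needs only average-case realizability by a general policy class.

The obstacle is error amplification. Each fitted policy misses a little probability mass, and the next increase of the reward can multiply what was missed. We avoid this by training on *round trips*, in which the reward is turned on and then off again. Under detailed balance, the mass of the round trips whose two halves lie in a given set is a squared $L^2$ norm. Each annealing step is a contraction in that norm, so the errors of successive stages only add. Section 5 shows that detailed balance, the gap and the learning step are each needed.

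## 2 Related Works

**Energy-based structure and coverage.** Song et al. (2025) report detailed balance in language-model agents, and Kumar et al. (2024) train self-correction by multi-turn RL. The closed form of the multi-turn optimum is due to Todorov (2009). Foster et al. (2025) replace sequence-level coverage by token-level coverage when the optimal policy is an autoregressive linear softmax and resets are available. For general policy classes, realizability and a simulator do not suffice (Krishnamurthy et al., 2025). Other ways past the coverage barrier use an approximate value oracle (Rohatgi et al., 2025; Golowich et al., 2026) or the composition of shorter tasks (Rajaraman et al., 2026). We assume neither.

**Annealing and Monte Carlo methods.** Our gap condition is that of adiabatic computation (Farhi et al., 2000), and Lemma 4.6(i) is a standard type of adiabatic estimate. Round trips appear in tempered transitions (Neal, 1996), and Lemma 4.7(ii) is a fluctuation identity in the sense of Crooks (1999). Sampling at the middle of a weighted path is the idea of reptation Monte Carlo (Baroni and Moroni, 1999). Our procedure resembles expert iteration (Anthony et al., 2017) and neural annealing (Hibat-Allah et al., 2021). Its loss is a one-sided form of trajectory balance (Malkin et al., 2022). The new step is Theorem 4.8, which shows that learning errors do not compound. Our lower bound for search adapts the nested decoys of Hastings (2021) and Gilyén and Vazirani (2020).

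## 3 Preliminary

Consider a prompt $x\sim\mathcal D$ and a finite set $\mathcal S$ of responses, which we call drafts. The base model writes a first draft from a distribution $p>0$. It revises $f$ into $g$ with probability $K(g|f)$, where $K$ is irreducible. A policy $\pi$ is another revision kernel with the same support as $K$. All these objects, and the reward $r$, may depend on $x$, which we drop from the notation.

The objective is the long-run regularized reward per turn,
$$
\mathcal J(\pi)=\liminf_{n\to\infty}\frac1n\,\mathbb E_\pi\sum_{t=1}^n\Big[r(f_{t-1},f_t)-\beta\log\frac{\pi(f_t|f_{t-1})}{K(f_t|f_{t-1})}\Big].
$$

Put $u=r/\beta$ and $M(f,g)=K(g|f)e^{u(f,g)}$. Let $\rho$ be the Perron eigenvalue of $M$, and let $\psi>0$ be its right eigenvector with $\|\psi\|=1$. Unless stated otherwise, norms and inner products are those of $L^2(p)$. Define the kernel
$$
T(g|f)=\frac{K(g|f)\,e^{u(f,g)}\,\psi(g)}{\rho\,\psi(f)}. \tag{1}
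$$
For every policy,
$$
u(f,g)-\log\frac{\pi(g|f)}{K(g|f)}=\log\rho+\log\frac{\psi(f)}{\psi(g)}-\log\frac{\pi(g|f)}{T(g|f)}. \tag{2}
$$
The middle term telescopes and the last logarithm averages to a KL divergence. Hence $T$ is optimal, with value $\beta\log\rho$.

Thus the optimum is a conditional EBM whose energy includes the soft value $\beta\log\psi$. This value comes from an eigenvector of an exponentially large matrix, so (1) does not provide an algorithm.

## 4 Behavior of Annealed Training

**Assumption 4.1 (Detailed Balance).** For all $f,g$, we have $p(f)K(g|f)=p(g)K(f|g)$ and $r(f,g)=r(g,f)$.

The first condition is the pretraining assumption of Tan and Hong (2025). It holds exactly for any fixed-length autoregressive model if a revision keeps a prefix of random length and regenerates the rest. For the second condition, note that adding a potential difference to $r$ changes neither $\mathcal J$ nor $T$. A verifier that pays the quality $h(g)$ of each new draft is therefore covered by $r(f,g)=(h(f)+h(g))/2$.

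Under this assumption $M$ is self-adjoint. The stationary law of $T$ is $\mu=p\psi^2$, and the stationary pair law $Q(f,g)=\mu(f)T(g|f)$ is symmetric.

**Assumption 4.2 (Gapped Path).** For each prompt we are given symmetric functions $u^s$, $s\in[0,1]$, with $u^0=0$, $u^1=r/\beta$ and $\|u^s-u^{s'}\|_\infty\le\Lambda|s-s'|$, where $\Lambda\ge1$. The kernel $T^s$ obtained from $u^s$ by (1) has absolute spectral gap at least $\gamma$ for every $s$.

The default path is $u^s=sr/\beta$, which gradually weakens the KL penalty. Other paths describe reward curricula. We write $\mu^s$ and $Q^s$ for the corresponding stationary laws.

**Assumption 4.3 (Average Realizability).** For each $s$, the policy class $\Pi$ contains a $\pi$ with
$$
\mathbb E_{x\sim\mathcal D}\,\mathbb E_{f\sim\mu^s}\,\mathrm{TV}\big(\pi(\cdot|f),T^s(\cdot|f)\big)\le\varepsilon_0 .
$$

This is what one would assume in order to imitate $T^s$ from demonstrations. It places no accuracy requirement on drafts that $T^s$ rarely visits.

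Our bounds also involve a one-step coefficient: a number $C$ with $\mathbb E_{Q^s}[T^s/K]\le C$ for all $s$ and all prompts. The reciprocal of the smallest positive entry of $K$ always works. Detailed balance gives a second bound.

**Proposition 4.4.** For $r\in[0,1]$ and the default path, one may take $C=e^{2/\beta}$.

*Proof.* Let $w(f,g)=T^s(g|f)/K(g|f)$. The Perron eigenvalue is at least $1$, so (1) gives $w(f,g)w(g,f)\le e^{2/\beta}$. Since $Q^s$ is symmetric, $\mathbb E_{Q^s}w\le e^{2/\beta}\,\mathbb E_{Q^s}[1/w]=e^{2/\beta}$. ∎

We treat two kinds of classes. The first is an arbitrary finite class, for which we set $B=1$. The second is a *log-concave class* $\{\pi_\theta\}$, indexed by a Euclidean unit ball. Here $\log(\pi_\theta(g|f)/K(g|f))$ is concave and $B$-Lipschitz in $\theta$, and at most $B$ in absolute value, for some $B\ge1$. Log-linear policies are of this kind, including autoregressive revisers with a trainable linear head on bounded features.

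The learner knows $\Lambda,\gamma,C,B$. It can draw prompts and sample from $p$, $K$ and its own policies. It can evaluate $u^s$ and $\log(\pi/K)$ on the transitions it generates.

**Theorem 4.5 (RL Reduces to Supervised Learning).** There is an absolute constant $c>0$ with the following property. Let $\varepsilon\in(0,1)$ and
$$
N=\Big\lceil \frac{9\cdot10^4\,\Lambda^2}{\gamma^4\varepsilon^2}+(\log B)^4\Big\rceil .
$$
Suppose that Assumptions 4.1–4.3 hold with $\varepsilon_0\le c\,\varepsilon^4/(BN^6)$. Then the procedure of Section 4.3 returns $\pi_1,\dots,\pi_N\in\Pi$ such that the chain $f_0\sim p$, $f_t\sim\pi_t(\cdot|f_{t-1})$ satisfies
$$
\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(f_N),\mu\big)\le\varepsilon,
\qquad
\mathbb E\,\mathbb E_{f\sim\mu}\mathrm{TV}\big(\pi_N(\cdot|f),T(\cdot|f)\big)\le\varepsilon .
$$
The outer expectations are over training and a fresh prompt. The cost is as follows.

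- For a finite class: $\mathrm{poly}(N,C,\log|\Pi|)$ rollouts, and one empirical risk minimization over $\Pi^k$ for each $k\le N$.
- For a log-concave class: $\mathrm{poly}(N,C,B)$ rollouts and projected gradient steps.

Each rollout has at most $2N$ turns.

Neither $|\mathcal S|$ nor $\mu/p$ enters the bound. For an example, take one prompt and $\mathcal S=\{0,1\}^d$, and let $K$ flip each bit independently with probability $1/(2d)$. Let $h$ be the fraction of bits that agree with a hidden target, and let $\beta=1$. Every $T^s$ is a log-linear product kernel with gap $\Theta(1/d)$, and $C\le e^2$. The law $\mu$ gets about $85\%$ of the bits right, which the base model does with probability $e^{-\Omega(d)}$.

### 4.1 A Round-Trip View

Fix a prompt and set
$$
\alpha=\frac{\varepsilon}{100},\quad \eta=\frac\Lambda N,\quad \xi=\Big(\frac{\alpha}{100N}\Big)^2,\quad \delta=\frac{\alpha\xi}{N},\quad L=\frac1\delta,\quad H=\Big(\frac{6LC}{\xi^2}\Big)^2 .
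$$
We have $N\ge9\Lambda^2/(\gamma^4\alpha^2)\ge9\cdot10^4$, and hence $\gamma\eta^{-1/2}\ge17N^{1/4}$. Also $\log B\le N^{1/4}$ and $\alpha\ge3N^{-1/2}$. It follows that
$$
\zeta:=(1-\gamma)^{\lfloor\eta^{-1/2}\rfloor}\le e^{1-17N^{1/4}}\le\frac{\delta}{3000N^2B}\le\xi . \tag{3}
$$

A subscript $k$ on $u,M,\rho,\psi,T,Q$ refers to $s=k/N$. The matrix $A_k=M_k/\rho_k$ is nonnegative, self-adjoint and similar to $T_k$. It therefore fixes $\psi_k$ and contracts $\psi_k^\perp$ by the factor $1-\gamma$. Note that $A_0=K$ and $\psi_0=\mathbf 1$. Define
$$
\varphi_0=\mathbf 1,\qquad \varphi_k=A_k\cdots A_1\mathbf 1 .
$$

**Lemma 4.6 (Tracking).**

(i) For all $k$ we have $1-\alpha^2\le\|\varphi_k\|^2\le1$. Both $\varphi_{N-1}$ and $\varphi_N$ are within $2\alpha$ of $\psi_N$.

(ii) Let $j,i_1,\dots,i_n,0$ be indices in which neighbors differ by at most one. Then $A_{i_1}\cdots A_{i_n}\mathbf 1\le8(\psi_j+\Delta)$ pointwise, for some $\Delta\ge0$ with $\|\Delta\|\le\zeta$.

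*Proof.* The Perron eigenvalue is monotone in the entries, so
$$
e^{-\eta}\le\rho_k/\rho_{k-1}\le e^{\eta},\qquad e^{-2\eta}A_{k-1}\le A_k\le e^{2\eta}A_{k-1}\ \text{ entrywise}. \tag{4}
$$

(i) By (4), $|(I-A_k)\psi_{k-1}|\le3\eta\,\psi_{k-1}$. Hence the component of $\psi_{k-1}$ orthogonal to $\psi_k$ has norm at most $3\eta/\gamma$.

Let $d_k$ be the norm of the component of $\varphi_{k-1}$ orthogonal to $\psi_k$, and let $d_0=0$. Splitting $\varphi_{k-1}$ along $\psi_{k-1}$ gives $d_k\le3\eta/\gamma+(1-\gamma)d_{k-1}$. Thus $d_k\le3\eta/\gamma^2\le\alpha/\sqrt N$, and by induction
$$
\|\varphi_k\|^2\ge\langle\varphi_k,\psi_k\rangle^2=\langle\varphi_{k-1},\psi_k\rangle^2=\|\varphi_{k-1}\|^2-d_k^2\ge1-k\alpha^2/N .
$$
These inner products are nonnegative and $\|\varphi_k\|\le1$, so both claims follow.

(ii) Let $t=\lfloor\eta^{-1/2}\rfloor$. Since $A_0\mathbf 1=\mathbf 1$, we may append zero indices until $n\ge t$. By (4), $A_{i_l}\le e^{2\eta l}A_j$. The vector is therefore at most $e^{\eta t(t+1)}A_j^tv\le e^2A_j^tv$, where $v\ge0$ and $\|v\|\le1$. Finally, $A_j^tv$ equals $\langle v,\psi_j\rangle\psi_j$ plus a vector of norm at most $\zeta$. ∎

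A *round trip of level $k$* is a path $\tau=(f_0,\dots,f_{2k})$ in the support of $K$. Its $t$-th step has index $i(t)=\min(t,2k+1-t)$, so the indices read $1,\dots,k,k,\dots,1$. For a tuple of policies $\boldsymbol\pi=(\pi_1,\dots,\pi_k)$, define
$$
R_k(\tau)=p(f_0)\prod_{t=1}^{2k}A_{i(t)}(f_{t-1},f_t),\qquad
P_{\boldsymbol\pi}(\tau)=p(f_0)\prod_{t=1}^{2k}\pi_{i(t)}(f_t|f_{t-1}).
$$
The measure $R_k$ has total mass $\|\varphi_k\|^2$. It is an EBM on paths whose energy does not involve the unknown eigenvectors.

**Lemma 4.7 (Round-Trip Estimates).**

(i) For every step $t$ and every set $E$ of pairs,
$$R_k\{(f_{t-1},f_t)\in E\}\le64\,Q_{i(t)}(E)+72\zeta .$$

(ii) The ratio $w=R_k/P_{(T_1,\dots,T_k)}$ satisfies $\sum R_kw=1$ and $\sum R_k|\log w|\le\sqrt2\,\alpha$.

(iii) The marginal of $R_N$ on $(f_{N-1},f_N)$ is within $4\alpha$ of $Q$ in $\ell^1$.

*Proof.* (i) Let $j=i(t)$. By self-adjointness, the marginal of step $t$ is $p(f)v(f)A_j(f,g)v'(g)$, where $v$ and $v'$ are as in Lemma 4.6(ii). Therefore
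$$
v(f)v'(g)\le64\,\psi_j(f)\psi_j(g)+64\,\psi_j(f)\Delta'(g)+8\,\Delta(f)v'(g).
$$
Now sum over $E$, using $Q_j(f,g)=p(f)\psi_j(f)A_j(f,g)\psi_j(g)$ and $\|A_j\|=1$.

(ii) By (1), $w(\tau)=\prod_t\psi_{i(t)}(f_{t-1})/\psi_{i(t)}(f_t)$. The indices form a palindrome, so reversing $\tau$ inverts $w$. By detailed balance, reversal preserves $R_k$. Hence $\sum R_kw=\sum R_k/w=1$. Since $(\log w)^2\le w+1/w-2$,
$$
\textstyle\sum R_k(\log w)^2\le2-2\|\varphi_k\|^2\le2\alpha^2 .
$$
The Cauchy–Schwarz inequality completes the bound.

(iii) In this case $v=\varphi_{N-1}$ and $v'=\varphi_N$. By Lemma 4.6(i), replacing either of them by $\psi_N$ costs at most $2\alpha$. ∎

### 4.2 The Propagation Rule

Stage $j$ of training produces a tuple $\boldsymbol\pi^j\in\Pi^j$, starting from the empty tuple $\boldsymbol\pi^0$. Its data come from the previous tuple, with two base-model steps inserted in the middle. Define
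$$
q_j=P_{(\boldsymbol\pi^{j-1},K)},\qquad D_j=\min(R_j,Hq_j).
$$
Thus $D_j$ is the part of the target that the data cover. The next theorem shows that it is enough to fit this part.

**Theorem 4.8 (Propagation of Coverage).** Let $1\le k\le N$, and suppose that
$$
D_j\{R_j>6L\,P_{\boldsymbol\pi^j}\}\le\xi \tag{5}
$$
for all $1\le j<k$. Then $D_k$ has total mass at least $1-\alpha$.

*Proof.* For a half path $\omega=(f_0,\dots,f_j)$ in the support of $K$, put $\nu(\omega)=p(f_0)\prod_{t\le j}A_t(f_{t-1},f_t)$. A level-$j$ round trip is a pair $(\omega,\omega')$ of half paths with a common endpoint $f$, the second traversed backwards. By detailed balance,
$$R_j(\omega,\omega')=\nu(\omega)\nu(\omega')/p(f).$$

For a set $\mathcal X$ of half paths, let $[\mathcal X](f)$ be the sum of $\nu(\omega)/p(f)$ over those $\omega\in\mathcal X$ that end at $f$. The set of all half paths gives $\varphi_j$, and in general
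$$
R_j(\mathcal X\times\mathcal X)=\|[\mathcal X]\|^2 . \tag{6}
$$

For $j<k$, define the outward and return probabilities of $\boldsymbol\pi^j$ and their importance weights:
$$
F(\omega)=p(f_0)\prod_{t\le j}\pi^j_t(f_t|f_{t-1}),\qquad G(\omega)=\prod_{t\le j}\pi^j_t(f_{t-1}|f_t),
$$
$$
a(\omega)=\frac{\nu(\omega)}{F(\omega)},\qquad b(\omega)=\frac{\nu(\omega)}{p(f_j)G(\omega)} .
$$
The function $F$ sums to one, and $G$ sums to one for each fixed endpoint. Moreover, $R_j/P_{\boldsymbol\pi^j}=a(\omega)b(\omega')$.

Put $L'=6L/\xi$. Call $\omega$ *good* if
$$a(\omega)\le L'/\psi_{j+1}(f_j)\quad\text{and}\quad b(\omega)\le L'\psi_{j+1}(f_j).$$
For $j\le k$, let $\mathcal E_j$ be the set of half paths with $j$ steps all of whose proper prefixes are good.

**Step 1: good prefixes give coverage.** Let $1\le j\le k$. Take a round trip in $\mathcal E_j\times\mathcal E_j$ with middle states $f,g,f'$. Deleting $g$ leaves good half paths $\omega$ and $\omega'$ that end at $f$ and $f'$. By (1),
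$$
\frac{R_j}{q_j}=a(\omega)b(\omega')\frac{\psi_j(f)}{\psi_j(f')}\cdot\frac{T_j(g|f)}{K(g|f)}\cdot\frac{T_j(f'|g)}{K(f'|g)}
\le L'^2\,\frac{T_j(g|f)}{K(g|f)}\cdot\frac{T_j(f'|g)}{K(f'|g)} .
$$
This exceeds $H=(L'C/\xi)^2$ only if one of the last two ratios exceeds $C/\xi$. By Markov's inequality, each of these events has $Q_j$-probability at most $\xi$. Lemma 4.7(i) and (3) give
$$
R_j\big((\mathcal E_j\times\mathcal E_j)\cap\{R_j>Hq_j\}\big)\le272\,\xi . \tag{7}
$$

**Step 2: few half paths stop being good.** Let $0\le j<k$. By (5) and (7), the pairs in $\mathcal E_j\times\mathcal E_j$ with $a(\omega)b(\omega')>6L$ have $R_j$-mass at most $273\xi$. For $j=0$ there are no such pairs, because $a=b=1$.

Let $\mathcal B'$ and $\mathcal B''$ be the subsets of $\mathcal E_j$ on which the bounds for $a$ and for $b$ fail, respectively. Write $f$ for the endpoint.

A pair in $\mathcal B'\times\mathcal B'$ with $a(\omega)b(\omega')\le6L$ has $b(\omega')<\xi\psi_{j+1}(f)$. Since $R_j=\nu(\omega)b(\omega')G(\omega')$, all round trips with this property have total mass at most $\xi\langle\varphi_j,\psi_{j+1}\rangle\le\xi$.

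A pair in $\mathcal B''\times\mathcal B''$ with $a(\omega)b(\omega')\le6L$ has $a(\omega)\psi_{j+1}(f)<\xi$. Lemma 4.6(ii) gives $\varphi_j\le8(\psi_{j+1}+\Delta)$. Since $\nu=aF$, all round trips with this property have total mass
$$
\sum_{\omega:\ a(\omega)\psi_{j+1}(f)<\xi}\nu(\omega)\varphi_j(f)\le8\xi\sum_\omega F(\omega)+8\langle\varphi_j,\Delta\rangle\le16\,\xi .
$$

By (6), both $\|[\mathcal B']\|^2$ and $\|[\mathcal B'']\|^2$ are at most $289\xi$. Hence $\mathcal B_j=\mathcal B'\cup\mathcal B''$ satisfies $\|[\mathcal B_j]\|\le34\sqrt\xi$.

**Step 3: the losses add.** We have $[\mathcal E_0]=\varphi_0$ and $[\mathcal E_{j+1}]=A_{j+1}([\mathcal E_j]-[\mathcal B_j])$. Each $A_{j+1}$ has norm one, so $\|\varphi_k-[\mathcal E_k]\|\le34N\sqrt\xi$. By (6), (7) and Lemma 4.6(i), the mass of $D_k$ is at least
$$
\|[\mathcal E_k]\|^2-272\xi\ge1-\alpha^2-68N\sqrt\xi-272\xi\ge1-\alpha .
$$
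∎

### 4.3 The Training Procedure

Let $Z_j=(\rho_1\cdots\rho_j)^2$. For $\tau\sim q_j$, the learner can compute
$$
X=\frac{Z_jR_j(\tau)}{q_j(\tau)}=\exp\Big(\sum_tu_{i(t)}(f_{t-1},f_t)\Big)\frac{P_{(K,\dots,K)}(\tau)}{q_j(\tau)} .
$$

**Examples and loss.** A level-$j$ example consists of a prompt, an estimate $\hat Z_j$ of $Z_j$, and a round trip $\tau\sim q_j$. Put $\hat R_j=Z_jR_j/\hat Z_j$. Let $L_j=L$ for $j<N$ and $L_N=1$. The log-likelihood shortfall of $\boldsymbol\pi\in\Pi^j$ is
$$
z=\log\frac{\hat R_j(\tau)}{L_jP_{\boldsymbol\pi}(\tau)}=y-\sum_t\log\frac{\pi_{i(t)}}{K},
\qquad y=\sum_tu_{i(t)}-\log(L_j\hat Z_j),
$$
where the summands are evaluated at $(f_{t-1},f_t)$.

The loss is $\min(X/\hat Z_j,H)\cdot\ell$. For a finite class we take $\ell=\min(z_+,1)$. For a log-concave class we take the convex function
$$\ell=\Big(\min(y,2NB+1)-\sum_t\log\frac{\pi_{i(t)}}K\Big)_+ .$$
In both cases,
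$$
\min(z_+,1)\le\ell\le\min(z_+,5NB). \tag{8}
$$
Given the prompt and $\hat Z_j$, the mean loss is $\sum\min(\hat R_j,Hq_j)\,\ell$.

**Screening a prompt to level $k$.** Set $\hat Z_{-1}=\hat Z_0=1$. For $j=1,\dots,k$, do the following.

1. Let $\hat Z_j$ be the average of $\min(X,\,2H\hat Z_{j-1}^2/\hat Z_{j-2})$ over $n_0$ draws from $q_j$.
2. If $j<k$, draw $n_0$ new level-$j$ examples for this prompt. Drop the prompt if the average loss of $\boldsymbol\pi^j$ exceeds $\xi/4$.

**Stage $k$, for $k=1,\dots,N$.** Draw $n_1$ fresh prompts and screen each to level $k$. Take one level-$k$ example from each survivor, and assign loss zero to dropped prompts. Let $\mathcal L_k$ be the population loss of this experiment, given the earlier stages. Fit $\boldsymbol\pi^k$ so that
$$
\mathbb E\,\mathcal L_k(\boldsymbol\pi^k)\le\inf_{\boldsymbol\pi\in\Pi^k}\mathcal L_k(\boldsymbol\pi)+\delta . \tag{9}
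$$
The procedure outputs $\boldsymbol\pi^N$.

Condition (9) is an i.i.d. supervised learning guarantee, and standard bounds supply it (Shalev-Shwartz and Ben-David, 2014). For a finite class, empirical risk minimization has expected excess loss $O(H\sqrt{k\log(2|\Pi|)/n_1})$. For a log-concave class, averaged projected stochastic subgradient descent has expected excess loss $O(kBH/\sqrt{n_1})$. So a polynomial $n_1$ suffices. The proof below applies to any other class and learner that satisfy (8) and (9).

*Proof of Theorem 4.5.*

**Step 1: screening is reliable.** Call a screening *sound* if each estimate it computes satisfies $|\hat Z_j/Z_j-1|\le2\alpha$, and (5) holds at each level whose test it passes.

Suppose that a screening is sound before level $j$ and reaches that level. With $Z_{-1}=Z_0=1$, we have $Z_j=(\rho_j/\rho_{j-1})^2Z_{j-1}^2/Z_{j-2}$. By (4), the cap applied to $X$ therefore lies in $[HZ_j,4HZ_j]$. By Theorem 4.8, the capped variable has mean in $[(1-\alpha)Z_j,Z_j]$.

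Now suppose that $\hat Z_j$ is accurate, so that $R_j/2\le\hat R_j\le2R_j$. For $j<N$, the inequality $R_j>6LP_{\boldsymbol\pi^j}$ then implies $z>1$. If (5) fails, the mean loss in the test thus exceeds $\xi/2$.

Apply Hoeffding's inequality to both averages at each level. A value $n_0=\mathrm{poly}(N,C,B)$ makes the probability of an unsound screening at most $\delta/(5NBH)$, whatever the prompt and the fitted policies.

**Step 2: the supervised problems have small optima.** Let $\pi^\circ_j$ be the policy given by Assumption 4.3 at $s=j/N$. Call a round trip *regular* if $\pi^\circ_{i(t)}\ge(1-\frac{\alpha}{4N})T_{i(t)}$ at each of its steps.

Averaged over prompts, the pairs that violate this inequality at index $j$ have $Q_j$-mass at most $4N\varepsilon_0/\alpha$. By Lemma 4.7(i), (3) and (8), irregular round trips after sound screenings contribute at most
$$
2\cdot5NB\cdot2N\,\big(256N\varepsilon_0/\alpha+72\zeta\big)\le\delta
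$$
to $\mathcal L_k(\boldsymbol\pi^\circ)$, provided $c$ is small enough. Unsound screenings contribute at most $\delta$.

On a regular round trip, $P_{\boldsymbol\pi^\circ}\ge e^{-\alpha}P_{(T_1,\dots,T_k)}$. After a sound screening this gives $z\le\log(w/L_k)+4\alpha$. Hence
$$
\mathcal L_k(\boldsymbol\pi^\circ)\le2\delta+2\,\mathbb E_x\sum R_k\big(\log(w/L_k)+4\alpha\big)_+ .
$$
We apply Lemma 4.7(ii), using $t_+\le e^t$ when $k<N$. Together with (9), this yields
$$
\mathbb E\,\mathcal L_k(\boldsymbol\pi^k)\le6\delta\quad(k<N),\qquad \mathbb E\,\mathcal L_N(\boldsymbol\pi^N)\le11\alpha . \tag{10}
$$

**Step 3: few prompts are dropped.** For the analysis only, screen a fresh prompt to level $N$. Take the test statistic at level $j$ to be zero if the prompt was dropped earlier. Its expectation is then $\mathbb E\,\mathcal L_j(\boldsymbol\pi^j)$. By (10) and Markov's inequality, the prompt is dropped with probability at most $N\cdot6\delta/(\xi/4)=24\alpha$.

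**Step 4: the output is accurate.** Suppose that this screening is sound and that the prompt survives. Let $\lambda$ be the resulting mean level-$N$ loss of $\boldsymbol\pi^N$. Write $P=P_{\boldsymbol\pi^N}$ and $\hat D=\min(\hat R_N,Hq_N)$. We have $(1-2\alpha)D_N\le\hat D\le\hat R_N$, and (8) gives $\ell\ge(1-P/\hat R_N)_+$. Thus
$$
\textstyle\lambda\ge\sum(\hat D-P)_+\ge\sum(D_N-P)_+-2\alpha .
$$
By Theorem 4.8, $\sum\min(R_N,P)\ge1-3\alpha-\lambda$.

Let $P'$ be the law of $(f_{N-1},f_N)$ under $P$. Passing to marginals can only increase the overlap, so Lemma 4.7(iii) gives $\mathrm{TV}(P',Q)\le7\alpha+\lambda$. Counting distance one for dropped prompts and unsound screenings, we obtain
$$
\mathbb E\,\mathrm{TV}(P',Q)\le7\alpha+11\alpha+24\alpha+\delta\le43\alpha .
$$

Both marginals of $Q$ equal $\mu$, which proves the first claim. Replacing the law of $f_{N-1}$ by $\mu$ moves $P'$ by at most another $\mathrm{TV}(P',Q)$, and turns it into $\mu(f)\pi_N(g|f)$. The second claim follows because $86\alpha\le\varepsilon$. ∎

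**Corollary 4.9.** Continue with $\pi_N$ for $n$ further turns. The law of $(f_N,\dots,f_{N+n})$ is within $(n+1)\varepsilon$ of the stationary optimal chain in expected total variation. For a log-concave class, each of these turns has expected regularized reward at least $\mathbb E_x\mathcal J(T)-2\beta(\Lambda+B)(n+1)\varepsilon$.

*Proof.* For the first claim, couple the two chains one turn at a time. For the second, (2) shows that $\beta(u-\log(\pi_N/K))$ has mean at least $\beta\log\rho$ under $Q$. This function is at most $\beta(\Lambda+B)$ in absolute value. ∎

## 5 Behavior Outside the Assumptions

All examples in this section have one prompt, a reward $r(f,g)=(h(f)+h(g))/2$ with binary $h$, and the default path. Query counts include both training and generation. Notation introduced in a proof is local to it.

### 5.1 The Case of Irreversible Chains

**Proposition 5.1.** There is a family of instances with an irreversible $K$, with $\Lambda=2n$, $C=4$ and $\log|\Pi|=O(n+\log(1/\varepsilon_0))$, such that Assumption 4.3 holds and every $T^s$ mixes in $O(n^3)$ steps from every start. On some member of the family, any given algorithm with $2^{n/2}$ reward queries has output law at distance at least $1/2-o(1)$ from the stationary law of $T$.

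*Proof.* The drafts are binary strings of length at most $n$. The kernel $K$ appends a uniform bit, with two exceptions: the empty string stays put with probability $1/2$, and strings of length $n$ return to the empty string. Let $h$ be the indicator of a hidden string $f^*$ of length $n$, and let $1/\beta=2n$. Let $\Pi$ contain the kernels $T^s$ for all $f^*$ and all $s$ in a fine grid. Positive entries of $K$ are at least $1/4$, so $C=4$ works.

The string $f^*$ is visited at most once in $n+1$ steps, so $1\le\rho\le e^2$ along the path. Under $T^s$ the length cycles deterministically, except that it holds at zero with probability $1/(2\rho)$. Couple the holding times of two copies so that the difference of their arrival times at zero is a lazy symmetric walk on $\mathbb Z$. This walk starts within $n$ of the origin. With probability at least $3/4$, the copies therefore meet within $O(n^2)$ laps and $O(n^3)$ steps.

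At $s=1$, a lap ends at $f^*$ with probability $1-o(1)$. Prefixes of $f^*$ of length at least $n/2$ thus have stationary mass $1/2-o(1)$. If $f^*$ is uniform, the algorithm sees a nonzero reward or outputs such a prefix with probability $o(1)$. ∎

### 5.2 The Case of a Closing Gap

The next example is the classical counterpart of adiabatic search (Roland and Cerf, 2002).

**Proposition 5.2.** Under Assumptions 4.1–4.3, sampling $\mu$ within distance $1/2$ can require $\Omega(\gamma^{-2})$ reward queries. This holds even when $\Lambda,C=O(1)$ and $\log|\Pi|=O(\log(1/(\gamma\varepsilon_0)))$.

*Proof.* Let $|\mathcal S|=n$. Let $K$ stay put with probability $1/2$ and otherwise resample uniformly. Let $h$ be the indicator of a hidden draft $f^*$, let $\beta=1/2$, and build $\Pi$ from a grid as before.

On the span of $f^*$ and the uniform vector on the other drafts, $M^s$ acts as
$$
\begin{pmatrix}e^{2s}\frac{n+1}{2n}&e^{s}\frac{\sqrt{n-1}}{2n}\\[2pt] e^{s}\frac{\sqrt{n-1}}{2n}&1-\frac1{2n}\end{pmatrix}.
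$$
The two eigenvalues of this matrix are positive and differ by at least twice its off-diagonal entry. The larger lies in $[1,e^2]$, and all remaining eigenvalues of $M^s$ equal $1/2$. We may therefore take $\gamma=\Theta(n^{-1/2})$.

Since $e^2/2>1$, we have $\mu(f^*)=1-o(1)$. Finding $f^*$ with constant probability takes $\Omega(n)$ queries. ∎

### 5.3 The Case of Search Without Learning

One might suspect that a gapped path makes learning unnecessary. Define a *search procedure* as one that can draw from $p$, draw from $K(\cdot|f)$ for any draft $f$ it holds, and observe the quality $h$ of every draft. It cannot otherwise inspect drafts, and it outputs one of them. This covers best-of-$n$, beam search, tree search and particle methods when they are guided by rewards alone. A trained policy differs in that it reads the draft it revises.

**Theorem 5.3.** For every large $m$ there is an instance on which Theorem 4.5 uses $\mathrm{poly}(m,1/\varepsilon)$ rollouts, while every search procedure with $2^m$ draws has output law at distance at least $1/2-o(1)$ from $\mu$.

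*Proof.*

**Construction.** Put $n=6m(m+1)$, $\sigma=4^{-m}$, $J=m(mn+1)$ and $l=8J$. The states are a sink $0$, a ladder $1,\dots,l$, and decoys $(j,d)$ with level $1\le j\le m$ and counter $0\le d<n$. Let $h=0$ at the sink and $h=1$ elsewhere, and let $1/\beta=6\log l$.

A *nominal step* from a state other than the sink draws a uniform mark from $\{0,\dots,2m+1\}$ and moves as follows.

- At ladder site $i$, a mark above $m$ leads to $i+1$, $i-1$ or $i$ with probabilities $\frac18,\frac12,\frac38$. Site $l+1$ means the sink. A mark $j\in\{1,\dots,m\}$ leads to $(j,0)$ if $i\ge J$. All other cases lead to the sink.
- At $(j,d)$, mark $0$ leads to the sink, and a mark $1\le j'<j$ leads to $(j',0)$. Any other mark leads to $(j,d+1)$. Here $(j,n)$ means the sink, and we call that event a *timeout of level $j$*.

Give site $i$ weight $4^{-i}$ and decoy $(j,d)$ weight $\sigma^{jn-d}$. For each nominal move, give the undirected edge a conductance equal to the weight of the source times the probability of the move. The two directions agree on ladder edges. Add a loop of conductance one at the sink, and let $K$ be the resulting reversible walk.

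On the ladder, $K$ is the nominal step. Every nominal move into or out of a decoy increases the weight by a factor of at least $1/\sigma$, counting the sink as weight one. So on decoys $K$ is within $|\mathcal S|\sigma$ of the nominal step.

**The gap.** Symmetrize $M^s$ and divide it by $e^{s/\beta}$. Each entry involving a decoy is at most $\sqrt\sigma$, so deleting these entries changes the operator by at most $|\mathcal S|2^{-m}$. What remains is a zero block and
$$
Y=\begin{pmatrix}t^2\kappa&t\,y^\top\\ t\,y&\Theta\end{pmatrix},\qquad t=l^{-3s}.
$$
Here $\kappa\ge1/2$, $y\ge0$, $y_1\ge1/4$, and $Y$ has Euclidean operator norm at most one. The block $\Theta$ is tridiagonal, with $3/16$ on the diagonal and $1/8$ beside it. Its top eigenvalue $\theta\ge3/16$ is separated from the others by $\Omega(l^{-2})$, and its unit eigenvector is $\chi_i=\sqrt{2/(l+1)}\sin(\pi i/(l+1))$.

By interlacing, the second eigenvalue of $Y$ is at most $\theta$. Compress $Y$ to the span of the sink and $\chi$. The top eigenvalue $\lambda\le1$ of this compression satisfies
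$$(\lambda-t^2\kappa)(\lambda-\theta)=t^2(y^\top\chi)^2,$$
so $\lambda-\theta=\Omega(l^{-9})$. Also, $Y$ is nonnegative with diagonal entries at least $l^{-6}/2$. Hence its largest and smallest eigenvalues sum to at least $l^{-6}$.

It follows that $\gamma=\Omega(l^{-9})$, and Proposition 4.4 gives $C\le l^{12}$. Since $|\mathcal S|=\mathrm{poly}(m)$, a fine net of all policies has polynomial log-size. Theorem 4.5 therefore applies with polynomial cost.

At $s=1$, $Y$ is within $O(l^{-3})$ of $0\oplus\Theta$. The top eigenvector is thus within $o(1)$ of $\chi$, and $\mu$ gives mass $1/2-o(1)$ to the sites above $l/2$. It remains to show that search reaches these sites with probability $o(1)$.

**Reduction to a game.** With probability $1-o(1)$, all draws from $p$ or from the sink land in $\{0,\dots,J-1\}$, and all other draws follow the nominal step. Call a draft a *root* if it is the first at site $J+n$ in its lineage since the start or the last sink. Reveal all states except those below a root and before the next sink. The procedure can simulate the revealed part itself.

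Regard the ladder below a root as level $m+1$. If a lineage stays on it for $n$ steps, declare a timeout of level $m+1$, and let the procedure *win* and stop. Reaching a site above $l/2$ requires a win. Until a win, the level of a draft below a root is the minimum of $m+1$ and the marks on its path from that root.

Tell the procedure which sinks are timeouts, and their levels. A timeout of level $j\le m$ identifies its $n$-th ancestor as $(j,0)$. Given this state, the subtree of that ancestor is independent of the rest, and it contains no win. The procedure can simulate further draws there from their conditional law, so we may assume that it makes none. The runs of $n$ draws that lead to distinct timeouts are then disjoint.

**Counting timeouts.** Fix the procedure's coins. Let $t_j$ be the number of timeouts of level at least $j$. Fix $j\le m$, and condition on $\min(\text{mark},j)$ for all $2^m$ draws. The whole game is then determined by the list of times and levels of the timeouts of level at least $j$.

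Consider a fixed list with $t\ge1$ entries of level above $j$. It can be the true list only if $tn$ specified draws all have marks above $j$. This has conditional probability at most
$$\Big(1-\frac1{2m+2}\Big)^{tn}\le e^{-3mt}.$$
There are at most $(2^m(m+1)+1)^{2t}\le e^{2mt}$ lists with at most $2t$ entries.

Take a union bound over these lists, and over $t$ and $j$. With probability $1-o(1)$, every $j\le m$ with $t_{j+1}\ge1$ satisfies $t_j>2t_{j+1}$. A win would then force $t_1>2^m$, which exceeds the number of draws. ∎

## 6 Conclusion

In this paper, we showed that the two properties used to describe a tuned self-correcting model, detailed balance and a spectral gap, also make its optimum learnable. When the gap stays open along a reward path, supervised fitting on round trips reaches the optimal EBM at polynomial cost, even if the base model almost never produces its typical responses. Rapid mixing without detailed balance does not give this guarantee, and reward-guided search cannot match it.

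The exponents in our bounds are large, and we have not tried to optimize them. The theorem concerns the round-trip procedure and makes no claim about PPO or GRPO. Whether those algorithms have a similar guarantee, and which practical curricula keep the gap open, remain open questions.
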